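# The Value of an Occupancy Model in Policy Gradient: Minimax Rates for Concave Hölder-Smooth Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) methods for general objective functionals commonly fit the occupancy within a density class $\mathcal F$ and plug the fit into the functional's derivative. Their sample complexity grows linearly in $\log|\mathcal F|$. We determine how far this dependence can be improved in online RL, for finite realizable classes and concave functionals whose derivative is globally $\alpha$-Hölder from $\ell_1$ to $\ell_\infty$. Up to constants depending on $\alpha$, the minimax number of episodes for estimating the gradient to normalized error $\varepsilon$ is
$$\min\Big\{(\log|\mathcal F|)^{\frac{1-\alpha}{1+\alpha}}\,\varepsilon^{-2/\alpha},\ \ \varepsilon^{-(1+\alpha)/\alpha^2}\Big\}.$$
The bounds also match in the horizon, the score bound, and the parameter dimension. For $\alpha<1$, the fractional power can be attained only by estimating the occupancy with the objective in view. If the occupancy estimator does not see the functional, the optimal power of $\log|\mathcal F|$ is exactly one. Our upper bound is statistical, and we make no claim of computational efficiency.

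## 1 Introduction

Imitation, exploration, and constrained control can all be posed as maximizing a functional of a policy's occupancy [HKSVS19; MBDDS19]. Huang and Jiang [HJ24] give a PG method for such objectives in large state spaces. It fits the occupancy by maximum likelihood (MLE) over a class $\mathcal F$, and evaluates the derivative of the functional at the fit. The design is modular, since the same fit serves every objective. Its gradient error contains a term of order $\sqrt{\log|\mathcal F|/n}$ [HJ24, Thm. B.1], inherited from the $\ell_1$ error of density estimation. The MLE-based method of [BCYTB25] is analyzed through the same quantity.

That $\ell_1$ rate cannot be improved in general. A policy gradient, however, requires only the derivative of one known functional. We ask how much of $\log|\mathcal F|$ must be paid for that derivative, and whether modularity adds to the cost.

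We answer both questions for finite realizable classes and concave functionals with a globally $\alpha$-Hölder derivative. Related work is discussed in App. A. Our contributions are the following.

1. **Objective-aware estimation** (Sec. 3). A posterior mean, under a prior chosen for the functional, pays only $(\log|\mathcal F|)^{(1-\alpha)/(1+\alpha)}$. We prove a matching lower bound, with no logarithmic gap, against all adaptive learners. It holds even when the occupancy gradient $\nabla\log d^\pi$ is known exactly, and it extends to lower bounds for policy optimization.

2. **Objective-agnostic estimation** (Sec. 4). For $\alpha<1$, no occupancy estimator that ignores the functional has a better worst-case rate than the better of MLE and the empirical distribution. Modularity therefore costs a polynomial factor, even under exact realizability.

For example, take $\alpha=1/2$ and $\log|\mathcal F|\le\varepsilon^{-2}$. The best modular method needs order $\varepsilon^{-4}\log|\mathcal F|$ episodes, while the best method needs order $\varepsilon^{-4}(\log|\mathcal F|)^{1/3}$.

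## 2 Preliminaries

**Finite-horizon MDP.** The MDP has horizon $H$, finitely many actions, and finite layers of states $\mathcal S^0,\dots,\mathcal S^H$. No bound below depends on the number of states or actions. The occupancy $d_h^\pi\in\Delta(\mathcal S^h)$ is the law of $s_h$ under $\pi$. Policies are indexed by $\theta\in\Theta\subset\mathbb R^{\mathsf p}$. We write $\nabla$ for derivatives in $\theta$, $\partial$ for derivatives in the occupancy, $\|\cdot\|$ for the Euclidean norm, and $\mathbf e_s$ for the point mass at $s$.

**Assumption 2.1** (Bounded scores). Each $\pi_\theta(a|s)$ is positive and differentiable, with $\|\nabla\log\pi_\theta(a|s)\|_\infty\le G$.

**General functionals.** The objective is $J_F(\pi)=\sum_{h=1}^H F_h(d_h^\pi)$ for known $\{F_h\}$. Throughout, $\alpha\in(0,1]$ and $q:=1+\alpha$.

**Assumption 2.2** (Concave Hölder-smooth functionals). Each $F_h$ is concave and differentiable on all of $\mathbb R^{\mathcal S^h}$, and
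$$\|\partial F_h(y)-\partial F_h(y')\|_\infty\le L\|y-y'\|_1^\alpha\qquad\text{for all }y,y'.$$
In addition, $\|\partial F_h\|_\infty\le C_F$ on $\Delta(\mathcal S^h)$.

Examples with constants independent of the state space include the Tsallis entropy $(1-\|d\|_q^q)/\alpha$, the imitation objective $-\|d-d^{E}\|_q^q$, and the constraint penalties of Lem. B.2. Shannon entropy is not an example.

**Assumption 2.3** (Realizability). For the policy $\pi$ under study, the learner has classes $\mathcal F_h\subset\Delta(\mathcal S^h)$ with $d_h^\pi\in\mathcal F_h$ and $|\mathcal F_h|\le2^k$, for an integer $k\ge1$.

**Policy gradient.** Let $r_h:=\partial F_h(d_h^\pi)$ and $\Sigma_h:=\sum_{t<h}\nabla\log\pi(a_t|s_t)$. The chain rule and the likelihood-ratio identity [Wil92; ZNYSW21] give
$$\nabla J_F(\pi)=\sum_{h,s}r_h(s)\nabla d_h^\pi(s)=\sum_h\mathbb E_\pi[r_h(s_h)\Sigma_h].\tag{1}$$
Scores are martingale differences, so $\mathbb E_\pi\|\Sigma_h\|^2\le H\mathsf pG^2$. Hence, for any vectors $\{u_h\}$,
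$$\Big\|\sum_{h,s}u_h(s)\nabla d_h^\pi(s)\Big\|\le G\sqrt{H\mathsf p}\,\sum_h\|u_h\|_\infty.\tag{2}$$

**Rates.** Define
$$\Lambda:=\sqrt{\mathsf p}\,GH^{3/2}L,\qquad \tau_{n,k}:=\frac{\min\{k,n\}^{\frac{1-\alpha}{2q}}}{\sqrt n},\qquad\omega_{n,k}:=\min\Big\{\sqrt{k/n},\ n^{-\alpha/q}\Big\}.$$
Normalized error $\varepsilon$ means error $\varepsilon\Lambda$. Positive constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

## 3 Objective-aware Occupancy Estimation

### 3.1 Estimation in the objective's Bregman divergence

Fix a layer, drop its index, and set $\Psi=-F$. We measure the error of an estimate $y$ of $f$ by
$$B(f,y):=\Psi(f)-\Psi(y)-\langle\partial\Psi(y),f-y\rangle.$$
For a prior $\mu$ on $\mathcal F$, draw $D\sim\mu$ and then $X_1,X_2,\dots$ i.i.d. from $D$. Let $\widehat d_\mu:=\mathbb E[D|X_{1:n}]$ be the posterior mean, and let $\mathcal R(\mu):=\mathbb E\,B(D,\widehat d_\mu)$ be its Bayes risk. We use a regularized least favorable prior,
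$$\mu^*\in\operatorname*{argmax}_{\mu\in\Delta(\mathcal F)}\ \mathcal R(\mu)+\eta\,\mathrm{Ent}(\mu),\qquad\eta:=L\tau_{n,k}^q/k,\tag{3}$$
where $\mathrm{Ent}$ is Shannon entropy. This prior depends on $F$, $\mathcal F$, and $n$, but not on the data.

**Theorem 3.1.** *Let $F$ satisfy Asm. 2.2 and let $|\mathcal F|\le2^k$. For every $f\in\mathcal F$, given $n$ i.i.d. samples from $f$,*
$$\mathbb E\,B(f,\widehat d_{\mu^*})\le C_\alpha L\tau_{n,k}^{q}\qquad\text{and}\qquad\mathbb E\|\partial F(\widehat d_{\mu^*})-\partial F(f)\|_\infty\le C_\alpha L\tau_{n,k}^\alpha.$$

Bounding $B$ through the $\ell_1$ error would give $(k/n)^{q/2}$. For $k\le n$, Thm. 3.1 improves this by a factor $k^\alpha$, with no structural assumption on $\mathcal F$.

**Compressing a hint.** The proof first reveals $D$ to the learner, and then withdraws this information in stages. For a random variable $V$, write
$$R(V):=\mathbb E\big[\Psi(D)-\Psi(\mathbb E[D|V])\big],$$
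so that $R(D)=0$ and $R(X_{1:n})=\mathcal R(\mu)$.

**Definition 3.1.** A *hint at time $i$* is a finite-valued random variable $Z$ such that, given $D$, the samples after time $i$ are independent of $(X_{1:i},Z)$. Its *size* is the mutual information $I(Z;D|X_{1:i})$, in nats.

**Lemma 3.1.** *Under Asm. 2.2, let $Z$ be a hint at time $i$ of size at most $\kappa$, where $\kappa>0$. Let $N\ge\kappa$ be an integer and set $\delta:=\sqrt{\kappa/N}$. There is a time $j\in\{i,\dots,i+N-1\}$ such that:*

1. *(Removal) $R(X_{1:j})\le R(X_{1:i},Z)+2L\delta^q$.*
2. *(Compression) For each integer $M\ge1$, some hint $Z'$ at time $j$ has size at most $4M$ and satisfies*
$$R(X_{1:j},Z')\le R(X_{1:i},Z)+25L\delta^qM^{-\alpha}.$$

After more samples, the hint moves the posterior mean by only about $\delta$. The new hint is an $M$-sparse random approximation of that movement. This approximation may be poor in $\ell_1$, but its independent errors cancel in $B$, which yields the factor $M^{-\alpha}$. Halving the size repeatedly gives a geometric series dominated by its first term. Hints appear only in the analysis.

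### 3.2 Gradient estimation

---
**Algorithm 1** Objective-aware gradient estimation

**Input:** policy $\pi$; functionals $\{F_h\}$; classes $\{\mathcal F_h\}$; sample size $n$.

1. Collect two independent batches of $n$ episodes with $\pi$.
2. For each $h$, compute $\widehat d_h$ from the first batch as the posterior mean under the prior in Eq. (3). Set $\widehat r_h=\partial F_h(\widehat d_h)$.
3. Using the second batch, return $\widehat\nabla J_F=\frac1n\sum_{i=1}^n\sum_h\widehat r_h(s_h^i)\Sigma_h^i$.

---

The same data give a value estimate $\widehat J_F:=\sum_h\big[F_h(\widehat d_h)+\langle\widehat r_h,d_h^{\rm emp}-\widehat d_h\rangle\big]$, where $d_h^{\rm emp}$ is the empirical distribution of the second batch.

**Theorem 3.2.** *Under Asms. 2.1–2.3,*
$$\mathbb E\|\widehat\nabla J_F-\nabla J_F(\pi)\|\le C_\alpha\Lambda\tau_{n,k}^\alpha+\frac{\sqrt{\mathsf p}\,GH^{3/2}C_F}{\sqrt n},$$
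$$\mathbb E|\widehat J_F-J_F(\pi)|\le C_\alpha HL\tau_{n,k}^q+\frac{HC_F}{\sqrt n}.$$

Since $\tau_{n,k}^\alpha\ge n^{-1/2}$, the first term of the gradient bound dominates when $C_F=O(L)$.

*Remark* 3.1. The smoothness condition in [HJ24, Asm. B.1] implies ours with $\alpha=1$, wherever it holds. For concave functionals that satisfy it globally, Thm. 3.2 removes the complexities of both function classes from their Thm. B.1. It also reduces the horizon dependence of the sample size from $H^6$ to $H^3$. Their theorem requires neither concavity nor a global domain.

### 3.3 A matching lower bound

The learner below knows the functionals and a list containing the true MDP. It may choose policies and initial states adaptively. The list supplies classes satisfying Asm. 2.3 for every policy.

**Theorem 3.3.** *Fix $\alpha\in(0,1]$, positive integers $n,k,H,\mathsf p$, and $G,L>0$. There exist a policy class satisfying Asm. 2.1, functionals satisfying Asm. 2.2 with $C_F=2L$, and a list of at most $2^k$ MDPs, with the following properties.*

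*The functions $\nabla d_h^\pi$ and $\nabla\log d_h^\pi$ are the same in all listed MDPs. In each of them, $J_F$ has a maximizer in the interior of $\Theta$. For each task below and each learner using $n$ episodes, some listed MDP makes the learner fail with probability at least $1/3$:*

1. *Estimate $\nabla J_F(\pi_\theta)$ at $\theta=0$ with error below $c\Lambda\tau_{n,k}^\alpha$.*
2. *Find $\theta\in\Theta$ with $\|\nabla J_F(\pi_\theta)\|<c\Lambda\tau_{n,k}^\alpha$.*
3. *Estimate $J_F$ at a specified policy with error below $cHL\tau_{n,k}^q$.*
4. *Find $\theta\in\Theta$ with suboptimality below $cHL\tau_{n,k}^q$.*

With $C_F=2L$, the minimax gradient error is therefore of order $\Lambda\tau_{n,k}^\alpha$. Solving $\tau_{n,k}^\alpha\le\varepsilon$ gives, for small $\varepsilon$, the sample complexity
$$n\asymp\min\big\{k^{\frac{1-\alpha}{1+\alpha}}\varepsilon^{-2/\alpha},\ \varepsilon^{-(1+\alpha)/\alpha^2}\big\}.\tag{4}$$
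The evaluation bounds match up to the Monte Carlo term $HC_F/\sqrt n$. For tasks 2 and 4 we prove only the lower bounds.

## 4 Objective-agnostic Occupancy Estimation

The prior in Eq. (3) must be recomputed when the objective changes. We now show that some dependence on the objective is necessary.

**Definition 4.1.** An *objective-agnostic estimator* collects $n$ episodes and outputs vectors $\widehat d_h\in\mathbb R^{\mathcal S^h}$. It may be randomized, and may use $\pi$, the classes, a list of candidate MDPs, and $\alpha,L$. It may not use $\{F_h\}$. Its *plug-in error* is
$$\mathrm{Err}_F:=\mathbb E\Big\|\sum_{h,s}\big[\partial F_h(\widehat d_h)-\partial F_h(d_h^\pi)\big](s)\,\nabla d_h^\pi(s)\Big\|.$$

This grants the plug-in method the exact occupancy gradient. By Jensen's inequality, substituting a conditionally unbiased estimate of $\nabla d_h^\pi$ cannot reduce the error of the resulting policy gradient.

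**Proposition 4.1.** *Under Asms. 2.1–2.3, use MLE if $\sqrt{k/n}\le n^{-\alpha/q}$, and the empirical distribution otherwise. Then $\mathrm{Err}_F\le C\Lambda\omega_{n,k}^\alpha$.*

No other objective-agnostic estimator has a better rate.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$, positive integers $n,k,H,\mathsf p$, and $G,L>0$. There exist a policy class satisfying Asm. 2.1 and a list of at most $2^k$ MDPs with the following property. For every objective-agnostic estimator, there are a listed MDP and functionals satisfying Asm. 2.2 with $C_F=2L$ such that, at $\theta=0$,*
$$\mathrm{Err}_F\ge c_\alpha\Lambda\omega_{n,k}^\alpha.$$

The optimal objective-agnostic sample complexity is thus Eq. (4) with $k^{(1-\alpha)/(1+\alpha)}$ replaced by $k$. In particular, a posterior mean under any prior chosen without the objective is subject to this bound.

The proof constructs a class on which two demands conflict. Some functionals require the estimate to be close to the truth in $\ell_q$, which calls for suppressing sampling noise. Others require one linear statistic to be accurate. An estimator that does not know which statistic matters can preserve it only by retaining that noise.

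## 5 Conclusion

For finite realizable classes and concave, globally $\alpha$-Hölder-smooth functionals, we identified the minimax gradient error with and without access to the objective during occupancy estimation. For $\alpha<1$ the two rates differ polynomially. The lower bounds are worst-case over functionals, so particular objectives may be easier. It remains open whether Eq. (4) is attainable with standard optimization oracles, for non-concave functionals, or for functionals defined only on the simplex.

# Appendix

## A Related work

The closest results are [HJ24, Thm. B.1] and [BCYTB25], which control the plug-in derivative through the $\ell_1$ error of MLE. Plug-in occupancy estimates also appear in [HKSVS19; HCJ23; LMV26]. The last step of Alg. 1 is the estimator of [ZNYSW21], who use the empirical occupancy and assume that the derivative is Lipschitz from $\ell_2$ to $\ell_\infty$. To our knowledge, neither the fractional dependence on $\log|\mathcal F|$ nor the separation in Sec. 4 appears in this literature.

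In statistics, [Nem00; KL23] study smooth functionals of high-dimensional parameters. For smoothness $q\le2$, their type of analysis bounds the remainder by the $q$-th power of a base estimator's error, which here is $(k/n)^{q/2}$. At the endpoint $k\ge n$, the $n^{-\alpha}$ remainder of the empirical plug-in is familiar from power sums [JVHW15] and mean-field analysis [JT21]. Thm. 3.1 gives the optimal rate for intermediate class sizes.

Whether one density estimator can serve many functionals is the question behind the plug-in property of [BR03]. Thm. 4.1 gives a sharp finite-class answer for our problem. Fitting a model for its downstream use is also the idea of value-aware model learning [FBN17].

Several ingredients are classical:

- the predictive chain-rule argument [YB99] and Maurey's random sparsification [Pis81];
- the Bregman optimality of conditional means [BGW05] and leave-one-out stability [BE02];
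- encoding a packing index in functional values [Nem00], and soft covering [Wyn75].

The new step in the upper bound is to alternate the first two ingredients, so that the hint shrinks while its Bregman risk is nearly preserved.

## B Additional results and proofs for Sec. 3

### B.1 Bregman divergences

We use the identity
$$B(f+v,y)=B(f+v,f)+B(f,y)+\langle\partial\Psi(f)-\partial\Psi(y),v\rangle.\tag{5}$$

**Lemma B.1.** *Under Asm. 2.2, the following hold, where all random vectors are finite-valued.*

*(a) $0\le B(f,y)\le L\|f-y\|_1^q$. For every $t>0$,*
$$\|\partial\Psi(f)-\partial\Psi(y)\|_\infty\le B(f,y)/t+Lt^\alpha.$$

*(b) If $g$ is random, $\bar g=\mathbb E[g|V]$, and $y$ is a function of $V$, then*
$$\mathbb E[\Psi(g)-\Psi(\bar g)]=\mathbb E\,B(g,\bar g)\le\mathbb E\,B(g,y).$$

*(c) If $g$ is fixed and $y=g+\sum_l\xi_l$ for independent mean-zero $\xi_l$, then $\mathbb E\,B(g,y)\le L\sum_l\mathbb E\|\xi_l\|_1^q$.*

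*Proof.* (a) The first claim follows from convexity and from integrating the Hölder bound along a segment. For the second, take $v=\pm t\mathbf e_s$ in Eq. (5), whose left side is nonnegative.

(b) Conditioning on $V$ gives $\mathbb E\,B(g,y)=\mathbb E[\Psi(g)-\Psi(\bar g)]+\mathbb E\,B(\bar g,y)$.

(c) We have $B(g,y)=\Psi(g)-\Psi(y)+\sum_l\langle\partial\Psi(y),\xi_l\rangle$, and $\mathbb E\Psi(y)\ge\Psi(g)$. Since $y-\xi_l$ is independent of $\xi_l$,
$$\mathbb E\langle\partial\Psi(y),\xi_l\rangle=\mathbb E\langle\partial\Psi(y)-\partial\Psi(y-\xi_l),\xi_l\rangle\le L\,\mathbb E\|\xi_l\|_1^q.\qquad\square$$

For the empirical distribution of $n$ samples from $f$, part (c) gives
$$\mathbb E\,B(f,d^{\rm emp})\le Ln(2/n)^q\le4Ln^{-\alpha}.\tag{6}$$
Also, by Jensen's inequality, conditioning on more variables cannot increase $R$.

### B.2 Proofs for Sec. 3.1

**Proof of Lem. 3.1.** By the chain rule and data processing,
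$$\sum_{j=i}^{i+N-1}I(Z;X_{j+1}|X_{1:j})=I(Z;X_{i+1:i+N}|X_{1:i})\le\kappa.$$
Choose $j$ whose summand is at most $\delta^2$, and recall that $\delta\le1$. Write $X=X_{1:j}$, $f=\mathbb E[D|X]$, and $g=\mathbb E[D|X,Z]$. Then $f$ and $g$ are the corresponding conditional laws of $X_{j+1}$, so
$$\mathbb E\,\mathrm{KL}(g\|f)\le\delta^2.\tag{7}$$
We also have $R(X,Z)\le R(X_{1:i},Z)$.

*Removal.* Lem. B.1, Pinsker's inequality, and $q\le2$ give
$$R(X)-R(X,Z)=\mathbb E\,B(g,f)\le L(2\delta^2)^{q/2}\le2L\delta^q.$$

*The new hint.* Let $\nu=(f+g)/2$, and let $\rho=(g-f)/\nu$ on the support of $\nu$. Then
$$\sum_s\nu\rho^2=2\sum_s\frac{(g-f)^2}{g+f}\le4\sum_s(\sqrt g-\sqrt f)^2\le4\,\mathrm{KL}(g\|f).$$
Given $(X,Z)$, use fresh randomness to draw $M$ i.i.d. pairs $(U_l,V_l)$. Here $U_l\sim\nu$, and $V_l$ is an unbiased random rounding of $\rho(U_l)/\delta$ to an adjacent integer. Rounding adds variance at most $1/4$, so Eq. (7) gives
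$$\mathbb E[\delta V_l\mathbf e_{U_l}|X,Z]=g-f,\qquad\mathbb EV_l^2\le17/4.\tag{8}$$
Set $Z'=(U_l,V_l)_{l\le M}$. This is a hint at time $j$, and it is independent of $D$ given $(X,Z)$.

*Its size.* Let $\beta(v)=2^{-|v|}/3$, a distribution on the integers. Mutual information is at most the expected KL divergence to any reference law that depends only on $X$. Take $(f\otimes\beta)^{\otimes M}$ as the reference, and use $\mathrm{KL}(\nu\|f)\le\frac12\mathrm{KL}(g\|f)$. Then
$$I(Z';D|X)\le I(Z';Z|X)\le M\Big(\tfrac12\delta^2+\ln3+(\ln2)\,\mathbb E|V_1|\Big)\le4M.$$

*Its risk.* Define $y=f+\frac\delta M\sum_lV_l\mathbf e_{U_l}$, which is a function of $(X,Z')$. The tower property gives $\mathbb E[D|X,Z']=\mathbb E[g|X,Z']$. By Lem. B.1(b),
$$R(X,Z')-R(X,Z)=\mathbb E\big[\Psi(g)-\Psi(\mathbb E[g|X,Z'])\big]\le\mathbb E\,B(g,y).$$
Now $y=g+\sum_l\xi_l$, where $\xi_l=\big(\delta V_l\mathbf e_{U_l}-(g-f)\big)/M$. Given $(X,Z)$, these vectors are independent and have mean zero. By Eq. (8),
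$$(\mathbb E\|\xi_l\|_1^2)^{1/2}\le2\delta\sqrt{17/4}\,/M\le5\delta/M.$$
Applying Lem. B.1(c) conditionally gives $\mathbb E\,B(g,y)\le LM(5\delta/M)^q\le25L\delta^qM^{-\alpha}$. $\square$

**Proof of Thm. 3.1.** Write $\tau=\tau_{n,k}$ and $\lambda=2^{-(1-\alpha)/4}$.

*Step 1: every prior has $\mathcal R(\mu)\le C_\alpha L\tau^q$.* First suppose $8k>(1-\lambda)n$, which includes the case $\alpha=1$. Lem. B.1(b) and Eq. (6) give $\mathcal R(\mu)\le4Ln^{-\alpha}$. For $\alpha=1$ this equals $4L\tau^q$. For $\alpha<1$ we have $n\le8\min\{k,n\}/(1-\lambda)$, so
$$n^{-\alpha}=n^{(1-\alpha)/2}n^{-q/2}\le C_\alpha\tau^q.$$

Now suppose $8k\le(1-\lambda)n$. Let $b=\lceil\log_2k\rceil$. For $a=0,\dots,b$, set
$$\kappa_a=4\cdot2^a,\qquad w_a=(1-\lambda)\lambda^{b-a},\qquad N_a=\lceil nw_a\rceil.$$
Since $\lambda\ge1/2$ and $2^b\le2k$, we have $N_a\ge8k\,2^{a-b}\ge\kappa_a$.

Start at time $0$ with the hint $Z=D$, which has zero risk and size at most $\kappa_b$. For $a=b,\dots,1$, apply compression with parameters $(\kappa_a,N_a)$ and $M=2^{a-1}$. Each application leaves a hint of size at most $\kappa_{a-1}$. Finish by applying removal with $(\kappa_0,N_0)$.

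The final time is at most $\sum_a(N_a-1)\le n$. Stage $a$ increases the risk by at most $200L\,2^{a(1-\alpha)/2}n^{-q/2}/w_a$. Since $2^{a(1-\alpha)/2}=2^{b(1-\alpha)/2}\lambda^{2(b-a)}$, summing gives
$$\mathcal R(\mu)\le\frac{200L\,(2k)^{(1-\alpha)/2}\,n^{-q/2}}{(1-\lambda)^2}\le C_\alpha L\tau^q.$$

*Step 2: from Bayes risk to worst-case risk.* By Lem. B.1(b), $\mathcal R$ is the minimum, over simplex-valued estimators, of uniformly bounded linear functions of $\mu$. It is therefore Lipschitz. Entropy has infinite inward slope at the boundary, so the maximizer $\mu^*$ exists and has full support.

For a sample sequence $\mathbf x$, let $P_\mu(\mathbf x)=\sum_f\mu_ff^{\otimes n}(\mathbf x)$. Then
$$\mathcal R(\mu)=\sum_f\mu_f\Psi(f)-\sum_{\mathbf x:P_\mu(\mathbf x)>0}P_\mu(\mathbf x)\,\Psi\Big(\frac{\sum_f\mu_ff^{\otimes n}(\mathbf x)f}{P_\mu(\mathbf x)}\Big).$$
On the positive orthant, the partial derivative of this expression in $\mu_f$ is
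$$\sum_{\mathbf x}f^{\otimes n}(\mathbf x)\,B\big(f,\widehat d_\mu(\mathbf x)\big)=:\mathrm{risk}_\mu(f).$$
The first-order condition for Eq. (3) says that $\mathrm{risk}_{\mu^*}(f)-\eta\ln\mu_f^*$ does not depend on $f$. Averaging under $\mu^*$ shows that it equals $\mathcal R(\mu^*)+\eta\,\mathrm{Ent}(\mu^*)$. Since $\ln\mu_f^*\le0$,
$$\mathrm{risk}_{\mu^*}(f)\le\mathcal R(\mu^*)+\eta k\le(C_\alpha+1)L\tau^q.$$
The derivative bound follows from Lem. B.1(a) with $t=\tau$. $\square$

### B.3 Proofs for Sec. 3.2

**Proof of Thm. 3.2.** Condition on the first batch. By Eqs. (1) and (2), the bias of $\widehat\nabla J_F$ has norm at most $G\sqrt{H\mathsf p}\sum_h\|\widehat r_h-r_h\|_\infty$. Thm. 3.1 bounds its expectation by $C_\alpha\Lambda\tau_{n,k}^\alpha$. Since $\|\widehat r_h\|_\infty\le C_F$, each layer contributes at most $C_FG\sqrt{H\mathsf p/n}$ to the expected sampling error.

For the value, we have
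$$\widehat J_F-J_F(\pi)=\sum_h\big[B_h(d_h^\pi,\widehat d_h)+\langle\widehat r_h,d_h^{\rm emp}-d_h^\pi\rangle\big].$$
Thm. 3.1 bounds the first term in each layer. The second has mean zero and standard deviation at most $C_F/\sqrt n$. $\square$

### B.4 Proofs for Sec. 3.3

Both lower bounds use the following functionals and MDPs.

**Lemma B.2.** *Let $A$ be linear with $\|Av\|_q\le\|v\|_1$, and let $\mathcal C$ be nonempty, closed, and convex. Suppose that*
$$\Psi_{A,\mathcal C}(y):=\min_{u\in\mathcal C}\|Ay-u\|_q^q$$
*vanishes somewhere on the simplex. Then $F=-\frac L8\Psi_{A,\mathcal C}$ satisfies Asm. 2.2 with $C_F=2L$.*

*Proof.* The function $\Psi=\Psi_{A,\mathcal C}$ is convex. The derivative of $t\mapsto|t|^q$ is $\alpha$-Hölder with constant $2q$, so $\varphi=\|\cdot\|_q^q$ satisfies
$$\varphi(u+u')\le\varphi(u)+\langle\partial\varphi(u),u'\rangle+2\|u'\|_q^q.$$
Holding fixed a minimizer $u^*$ for $y$ gives
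$$\Psi(y+v)\le\Psi(y)+\langle\partial\varphi(Ay-u^*),Av\rangle+2\|v\|_1^q.$$
A convex function with this upper bound is differentiable, and it satisfies $0\le B(y+v,y)\le2\|v\|_1^q$.

In Eq. (5), take $v=\pm t\mathbf e_s$ with $t=\|f-y\|_1$. This gives $t\|\partial\Psi(f)-\partial\Psi(y)\|_\infty\le2(2t)^q\le8t^q$. Finally, $\partial\Psi$ vanishes wherever $\Psi$ does, and the simplex has $\ell_1$ diameter at most $2$. $\square$

**The MDPs.** Fix an integer $K\ge1$ and $\gamma\in(0,1/2]$. For $\sigma\in\{\pm1\}^K$, define the distribution
$$f_\sigma(i,b)=\frac{1+\gamma b\sigma_i}{2K}\quad\text{on}\quad\mathcal O=\{1,\dots,K\}\times\{\pm1\}.$$
Let $m$ be the largest odd integer at most $\lceil H/2\rceil$. Then $m\ge H/4$ and $H-m+1\ge H/2$.

In $\mathcal M_\sigma$ the actions are $\pm1$. Before layer $m$, the state is the sum of the actions so far. Let $S$ be the sum of the first $m$ actions. With probability $1/2$, the state at layer $m$ is $\mathrm{sgn}(S)\in\{+,-\}$. Otherwise it is drawn from $f_\sigma$. This state is then copied through layer $H$.

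Only the draw from $f_\sigma$ depends on $\sigma$. Any $n$ adaptive episodes can therefore be simulated from $X_{1:n}\sim f_\sigma^{\otimes n}$ and independent randomness.

**The policies.** Let $\pi_\theta(a|s)\propto e^{au}$, where $u=\frac G2\langle\mathbf 1,\theta\rangle$. The score is $\frac G2(a-\tanh u)\mathbf 1$, so Asm. 2.1 holds. Let $\Theta$ be the centered Euclidean ball on which $u$ ranges over $[-u_0,u_0]$, with $u_0=1/(8\sqrt m)$.

Set $x(u)=\frac12\mathbb E\,\mathrm{sgn}(S)$, which is an odd function. At every layer $h\ge m$, the occupancy is
$$d_{\sigma,x}=\tfrac12f_\sigma+\tfrac14(\mathbf e_++\mathbf e_-)+x\,\mathbf e,\qquad\mathbf e:=\tfrac12(\mathbf e_+-\mathbf e_-).$$
Thus neither $\nabla d_h^\pi$ nor $\nabla\log d_h^\pi$ depends on $\sigma$.

Differentiating in $u$ gives $x'=\frac12\mathrm{Cov}(\mathrm{sgn}\,S,S)$ and $|x''|\le\mathrm{Var}(S)\le m$. At $u=0$, Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{m/3}$. Hence $x'\ge\sqrt m/8$ on $[-u_0,u_0]$, and $x(u_0)\ge1/64$. Throughout $\Theta$, the vector $\nabla x$ is a positive multiple of $\mathbf 1$, and
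$$\|\nabla x\|\ge G\sqrt{H\mathsf p}/32.\tag{9}$$

**The features.** For a vector $y$ on a layer $h\ge m$, define
$$z(y)=y(+)-y(-),\qquad v(y)_i=y(i,1)-y(i,-1).$$
The map $A_1y=(z(y),v(y))$ satisfies $\|A_1y\|_q\le\|y\|_1$, and $A_1d_{\sigma,x}=(x,\gamma\sigma/(2K))$. We always take $F_h=0$ for $h<m$, and use one functional from Lem. B.2 for all $h\ge m$.

**Proof of Thm. 3.3.** Set
$$\bar k=\min\{k,n\},\qquad K=8\bar k,\qquad\gamma=\tfrac1{64}\sqrt{\bar k/n},\qquad t=\gamma K^{-\alpha/q}.$$
Then $\tau_{n,k}/200\le t<1/64$.

*An unpredictable label.* By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most an $e^{-K/8}$ fraction of the cube. Greedy packing therefore gives vectors $\sigma^w$, indexed by $w\in\{\pm1\}^{\bar k}$, with pairwise Hamming distances at least $K/4$. Our list is $\{\mathcal M_{\sigma^w}\}$.

Let $W$ be a uniform index. Its bits are independent, and $\mathrm{KL}(f_\sigma\|\mathrm{unif})\le\gamma^2$. Thus
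$$\sum_jI(W_j;X_{1:n})\le I(W;X_{1:n})\le n\gamma^2=\bar k/4096.$$
Fix $j$ with $I(W_j;X_{1:n})\le1/4096$, and call $\ell(w)=w_j$ the label. By Pinsker's inequality, the laws of $X_{1:n}$ given the two labels are within total variation $\sqrt{2/4096}$. Every learner therefore guesses the label incorrectly with probability at least $1/3$, on average over the list.

*The functional.* Use $\Psi=\Psi_{A_1,\mathcal C}$ with
$$\mathcal C=\mathrm{conv}\big\{\big(\ell(w)t,\ \gamma\sigma^w/(2K)\big):w\in\{\pm1\}^{\bar k}\big\}.$$
Fix $w$, write $\sigma=\sigma^w$ and $\ell=\ell(w)$, and let $\psi(x)=\Psi(d_{\sigma,x})$. We have $\psi(\ell t)=0$. So $J_F$ attains its maximum value $0$ in the interior of $\Theta$.

Suppose $\ell x\le0$. Take any $(x',v')\in\mathcal C$, written as a convex combination that puts total weight $\lambda$ on indices other than $w$. The packing property gives
$$\langle\sigma,\gamma\sigma/(2K)-v'\rangle\ge\gamma\lambda/4.$$
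By Hölder's inequality, $\|\gamma\sigma/(2K)-v'\|_q\ge t\lambda/4$. We also have $|x'-x|\ge(1-2\lambda)t+|x|$.

Adding eight times the first of these bounds to the second shows that the $\ell_q$ distance from $A_1d_{\sigma,x}$ to $\mathcal C$ is at least $(t+|x|)/9$. Since $\psi$ is convex and vanishes at $\ell t$,
$$\psi(x)\ge\frac{(t+|x|)^q}{81},\qquad-\ell\psi'(x)\ge\frac{\psi(x)}{t+|x|}\ge\frac{t^\alpha}{81}.$$

*The reductions.* We have $J_F=-\frac L8(H-m+1)\psi(x)$. By Eq. (9), there is an absolute $c'>0$ such that every $\theta\in\Theta$ with $\ell u\le0$ satisfies
$$\ell\,\langle\nabla J_F(\pi_\theta),\mathbf 1/\sqrt{\mathsf p}\rangle\ge c'\Lambda\tau_{n,k}^\alpha,\qquad J_F(\pi_\theta)\le-c'HL\tau_{n,k}^q.$$
Take $c=c'/2$. Success in any of the four tasks then reveals the label:

- In task 1, it is the sign of the estimate's inner product with $\mathbf 1$.
- In tasks 2 and 4, it is the sign of $u$ at the returned parameter.
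- In task 3, specify a policy with $x=t$. Its value is $0$ if $\ell=1$, and at most $-c'HL\tau_{n,k}^q$ otherwise.

Each task thus fails with probability at least $1/3$ on some listed MDP. $\square$

## C Additional results and proofs for Sec. 4

**Proof of Prop. 4.1.** For MLE over a finite realizable class, $\|\widehat d-d\|_1^2\le C\log(|\mathcal F|/\delta)/n$ with probability at least $1-\delta$, for every $\delta\in(0,1)$ [AKKS20, App. E]. Integrating this tail bound gives
$$\mathbb E\|\partial F(\widehat d)-\partial F(d)\|_\infty\le CL(k/n)^{\alpha/2}.$$
For the empirical distribution, Eq. (6) and Lem. B.1(a) with $t=n^{-\alpha/q}$ bound the same quantity by $5Ln^{-\alpha^2/q}$. Now apply Eq. (2). $\square$

The next lemma gives a list on which the data cannot produce a vector that has small $\ell_q$ norm and large inner product with the true $\sigma$.

**Lemma C.1.** *For each $\alpha\in(0,1)$ there are constants $k_0$ and $C_*\ge1$ with the following property. Suppose $k_0\le k\le n^{(1-\alpha)/q}$, and set $K=\lceil k^{q/(1-\alpha)}\rceil$ and $\gamma=\frac12\sqrt{k/n}$. There is a list of $2^k$ vectors in $\{\pm1\}^K$ such that, for $\sigma$ uniform on the list and $X\sim f_\sigma^{\otimes n}$,*
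$$\mathbb E\langle\sigma,\widehat v\rangle^2\le C_*$$
*for every randomized function $\widehat v$ of $X$ with $\|\widehat v\|_q\le1$.*

*Proof.* Note that $k\le K\le n$. Let $r=q/\alpha>2$ be the conjugate exponent of $q$.

*The full cube.* First let $\sigma$ be uniform on $\{\pm1\}^K$. Let $T_i$ be the number of samples equal to $(i,1)$ minus the number equal to $(i,-1)$. Given $X$, the coordinates of $\sigma$ are independent, with means
$$\bar\sigma_i=\tanh(T_i\,\mathrm{artanh}\,\gamma),\qquad|\bar\sigma_i|\le\gamma|T_i|.$$

Rosenthal's inequality [Ros70] states that i.i.d. centered variables $\zeta_l$ satisfy
$$\mathbb E\Big|\sum_{l\le n}\zeta_l\Big|^r\le C_r\big[(n\mathbb E\zeta_1^2)^{r/2}+n\mathbb E|\zeta_1|^r\big].$$
Given $\sigma$, each summand of $T_i$ lies in $\{0,\pm1\}$ and is nonzero with probability $1/K$. Also $|\mathbb E[T_i|\sigma]|=n\gamma/K\le\sqrt{n/K}$, and $n/K\ge1$. Hence $\mathbb E|T_i|^r\le C_\alpha(n/K)^{r/2}$. Since $1-2/r=(1-\alpha)/q$,
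$$\mathbb E\|\bar\sigma\|_r^2\le C_\alpha\gamma^2nK^{2/r-1}\le C_\alpha\gamma^2n/k\le C_\alpha.$$
If $\|v\|_q\le1$, then $\|v\|_2\le1$, and so $v^\top\mathbb E[\sigma\sigma^\top|X]v\le\|\bar\sigma\|_r^2+1$.

Let $\mathbb E_0$ denote expectation under uniform samples from $\mathcal O$, and let $\mathcal L_\sigma(X)$ be the likelihood ratio of $f_\sigma^{\otimes n}$ to that law. Define $\overline{\mathbf M}(X)=\mathbb E_\sigma[\mathcal L_\sigma(X)\sigma\sigma^\top]$. By Bayes' rule, we have shown that
$$\mathbb E_0\sup_{\|v\|_q\le1}v^\top\overline{\mathbf M}v\le C_\alpha+1.$$

*A short list.* Draw $\sigma^1,\dots,\sigma^{2^k}$ independently and uniformly from the cube, and set
$$\mathbf M=2^{-k}\sum_j\mathcal L_{\sigma^j}\,\sigma^j(\sigma^j)^\top.$$
Since $\mathbb E_0\mathcal L_\sigma^2=(1+\gamma^2)^n\le e^{k/4}$,
$$\mathbb E_{\rm list}\mathbb E_0\|\mathbf M-\overline{\mathbf M}\|_{\rm Frob}^2\le K^2e^{k/4}2^{-k}.$$
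This is at most $1$ for large enough $k_0$, because $K$ is polynomial in $k$. Some fixed list therefore satisfies
$$\mathbb E_0\sup_{\|v\|_q\le1}v^\top\mathbf Mv\le C_\alpha+2=:C_*.$$
For that list, $\mathbb E\langle\sigma,\widehat v\rangle^2=\mathbb E_0[\widehat v^\top\mathbf M\widehat v]\le C_*$. $\square$

**Proof of Thm. 4.1.** Replacing $k$ by $\min\{k,\lfloor n^{(1-\alpha)/q}\rfloor\}$ changes $\omega_{n,k}$ by at most a factor $\sqrt2$. So assume $k\le n^{(1-\alpha)/q}$, in which case $\omega_{n,k}=\sqrt{k/n}$.

Set $c_*=(128C_*)^{-1/2}$. Enlarge $k_0$, depending only on $\alpha$, so that $K^{-\alpha/q}\le c_*$ in Lem. C.1.

If $k<k_0$, apply Thm. 3.3 with a list of two MDPs. There $\nabla d_h^\pi$ is known, so the plug-in gradient is an admissible estimator for task 1. Its expected error is at least $c\Lambda n^{-\alpha/2}/3$, which proves the claim in this case.

For $k\ge k_0$, use the MDPs $\mathcal M_\sigma$ with the parameters and list from Lem. C.1. Draw $\sigma$ uniformly from the list.

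*One of two errors is large.* Fix a layer $h\ge m$ and write $y=\widehat d_h$. Define
$$\rho_1=\|v(y)-\gamma\sigma/(2K)\|_q,\qquad\rho_2=|\langle\sigma,v(y)\rangle-\gamma/2|.$$
We have $\|\gamma\sigma/(2K)\|_q\le c_*\gamma$ and $c_*\le1/4$. If $\max\{\rho_1,\rho_2\}\le c_*\gamma$, it follows that
$$\|v(y)\|_q\le2c_*\gamma\qquad\text{and}\qquad\langle\sigma,v(y)\rangle\ge\gamma/4.$$
Apply Lem. C.1 to $v(y)/(2c_*\gamma)$, replaced by zero when its $\ell_q$ norm exceeds one. By Markov's inequality, this event has probability at most $64c_*^2C_*=1/2$. Therefore
$$\mathbb E\max\{\rho_1,\rho_2\}^\alpha\ge\tfrac12(c_*\gamma)^\alpha.\tag{10}$$

*Four functionals detect these errors.* Let $A_2y=(z(y),\langle\sigma,v(y)\rangle)$, which also satisfies $\|A_2y\|_q\le\|y\|_1$. For $j\in\{1,2\}$, write $A_jd_{\sigma,0}=(0,a_j)$. For $\epsilon\in\{\pm1\}$, define
$$\mathcal C_{j,\epsilon}=\{(z,a):\epsilon z+\|a-a_j\|_q\le0\},\qquad\Psi_{j,\epsilon}=\Psi_{A_j,\mathcal C_{j,\epsilon}}.$$
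Each $\Psi_{j,\epsilon}$ vanishes at the true occupancy $d_{\sigma,0}$. Thus Lem. B.2 applies, and the true policy gradient is zero.

We have $A_j\mathbf e=(1,0)$, and $\mathcal C_{j,\epsilon}$ is closed under moves in the direction $(-\epsilon,0)$. It follows that
$$\Gamma_{j,\epsilon}(y):=\epsilon\langle\partial\Psi_{j,\epsilon}(y),\mathbf e\rangle\ge0\qquad\text{for all }y.$$

Now choose $\epsilon$ with $\epsilon z(y)\ge0$, and let $\Delta=\epsilon z(y)+\rho_j\ge\rho_j$. The function defining $\mathcal C_{j,\epsilon}$ is $2$-Lipschitz in $\ell_q$, so $\Psi_{j,\epsilon}(y)\ge(\Delta/2)^q$. Also $\Psi_{j,\epsilon}(y-\epsilon\Delta\mathbf e)=0$. Convexity gives $\Gamma_{j,\epsilon}(y)\ge\Delta^\alpha/4$. Consequently,
$$\sum_{j,\epsilon}\Gamma_{j,\epsilon}(y)\ge\tfrac14\max\{\rho_1,\rho_2\}^\alpha.\tag{11}$$

*Summing over layers.* Use $F_h=-\frac L8\Psi_{j,\epsilon}$ for all $h\ge m$. The errors from all layers point in the same direction, so
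$$\mathrm{Err}_F=\frac L8\,\|\nabla x\|\sum_{h\ge m}\mathbb E\,\Gamma_{j,\epsilon}(\widehat d_h).$$
The law of $\widehat d_h$ does not depend on $(j,\epsilon)$, because the estimator is objective-agnostic. Average over $\sigma$ and the four pairs $(j,\epsilon)$. By Eqs. (9)–(11), some choice satisfies
$$\mathrm{Err}_F\ge\frac L8\cdot\frac{G\sqrt{H\mathsf p}}{32}\cdot\frac H2\cdot\frac{(c_*\gamma)^\alpha}{32}\ge c_\alpha\Lambda\omega_{n,k}^\alpha.\qquad\square$$
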